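\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\ph{{\widehat p}}
\def\Th{{\Theta}}
\def\Thh{{\widehat\Theta}}
\def\al{{\alpha}}
\def\be{{\beta}}
\def\ga{{\gamma}}
\def\de{{\delta}}
\def\la{{\lambda}}
\def\ep{{\varepsilon}}
\def\tr{{\rm tr\,}}
\def\Er{{\rm E}}
\def\Pb{{\rm P}}
\def\dd{{\rm d}}

\begin{document}

\title{Admissible and Minimax Predictive Densities from Non-superharmonic Priors for a Matrix-variate Normal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian prediction for an $r\times q$ matrix-variate normal distribution with known covariance is studied under Kullback-Leibler loss.
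Existing proofs of minimaxity require a prior that is superharmonic or a mixture of normal distributions.
We give a sufficient condition that requires neither.
It consists of inequalities for the logarithmic derivatives of the prior, and it applies when $q/r$ exceeds a constant.
It covers the non-superharmonic prior whose minimaxity Tsukuma and Kubokawa (2017) left open.
The predictive density based on that prior is proved to be admissible in all dimensions.
It is proved to be minimax for $q\geq Cr$, where $C$ is an absolute constant, and also for $r=2$ with any $q\geq3$.

\par\vspace{4mm}\noindent
{\it AMS 2020 subject classifications:} Primary 62C20, 62C15; secondary 62C10.

\par\vspace{2mm}\noindent
{\it Key words and phrases:} Admissibility, Bessel function of matrix argument, Kullback-Leibler loss, minimaxity, singular value shrinkage, superharmonicity.
\end{abstract}

\section{Introduction}

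A prior that improves estimation of a normal mean tends to improve prediction as well.
Komaki (2001), George et al.\ (2006) and Brown et al.\ (2008) made this connection precise.
To use it, one must bound the risk of a Bayes estimator, and the priors for which this can be done form a narrow class.

\medskip
Let $q>r\geq2$.
Let $X\sim{\cal N}_{r\times q}(\Th,v_xI_r\otimes I_q)$ and $Y\sim{\cal N}_{r\times q}(\Th,v_yI_r\otimes I_q)$ be independent, with $\Th$ unknown and $v_x,v_y$ known.
A predictive density $\ph(Y\mid X)$ has Kullback-Leibler (KL) risk
$$
R_{KL}(\Th,\ph)=\Er^{X,Y|\Th}\Big[\log\frac{p(Y\mid\Th)}{\ph(Y\mid X)}\Big].
$$
For a prior density $\pi$, let $\ph_\pi$ be the posterior mean of $p(Y\mid\Th)$.
The uniform prior gives a minimax rule $\ph_U$ with constant risk $(qr/2)\log(v_x/v_w)$, where $v_w=(1/v_x+1/v_y)^{-1}$.
Throughout, $\la_1\geq\cdots\geq\la_r$ are the eigenvalues of $\Sigma=\Th\Th^\top$, and
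$$
T=\tr\Sigma=\Vert\Th\Vert^2,\qquad c=q-r-1,\qquad \al_i^{ST}=q+r-2i-1.
$$

\medskip
Two methods have been used to prove that $\ph_\pi$, or the Bayes estimator of $\Th$, is minimax.
The first, due to Stein (1973, 1981), shows that $\pi$ is superharmonic.
Matsuda and Komaki (2015) applied it to $\pi_{EM}=|\Sigma|^{-c/2}$, the counterpart of the Efron-Morris (1972) estimator.
It also underlies the minimaxity results for priors in Matsuda and Strawderman (2022), Matsuda et al.\ (2023) and Li et al.\ (2024).
The second method writes $\pi$ as a normal mixture and integrates by parts in the mixing variable.
See Faith (1978), Fourdrinier et al.\ (1998), Tsukuma (2008) and Tsukuma and Kubokawa (2017).

\medskip
Tsukuma and Kubokawa (2017) also proposed choosing $\pi$ so that the plug-in estimator $X+v_x\nabla\log\pi(X)$ performs well.
This led them to
\begin{equation}\label{eqn:MS2}
\pi_{MS2}(\Th)=T^{-(r-1)}\pi_{ST}(\Th),\qquad \pi_{ST}(\Th)=\prod_{i=1}^r\la_i^{-\al_i^{ST}/2}.
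\end{equation}
In their simulations with $(r,q)=(2,15)$, this prior was best among those compared when the two eigenvalues were far apart, and it tied for best at the origin.
It is not superharmonic, and it is not even differentiable where two eigenvalues meet.
Neither method applies, and they left its minimaxity open.

\medskip
This paper develops a third method, which works directly with the posterior distribution of the eigenvalues.
Section \ref{sec:pre} collects risk identities and proves bounds for a Bessel function of matrix argument.
Section \ref{sec:general} gives the main theorem: when $q/r$ exceeds a constant, the usual minimaxity conditions for the plug-in estimator, suitably strengthened, make the Bayes rule minimax too.
The theorem covers $\pi_{MS2}$ for $q\geq Cr$.
Section \ref{sec:two} proves minimaxity of $\pi_{MS2}$ for $r=2$ and every $q\geq3$, which includes the simulated case.
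Section \ref{sec:adm} proves its admissibility in all dimensions.
The constant $C$ that we obtain is very large, and minimaxity of $\pi_{MS2}$ for $r\geq3$ and $r<q<Cr$ is not settled here.

\section{Preliminaries}\label{sec:pre}
\subsection{Risk identities}

For $W\sim{\cal N}_{r\times q}(\Th,vI_r\otimes I_q)$, let $m_\pi(W;v)$ be the marginal density, $\Thh_\pi$ the posterior mean, and $R_v(\Th)=\Er^{W|\Th}\Vert\Thh_\pi-\Th\Vert^2$ its quadratic risk.
The following is Theorem 1 of Brown et al.\ (2008).

\begin{lem}\label{lem:KL}
If $m_\pi(\,\cdot\,;v_x)$ is finite everywhere, then
$$
R_{KL}(\Th,\ph_U)-R_{KL}(\Th,\ph_\pi)=\frac12\int_{v_w}^{v_x}\frac{qrv-R_v(\Th)}{v^2}\,\dd v.
$$
\end{lem}

Replacing $\pi(\Th)$ by $\pi(\sqrt v\,\Th)$ reduces the study of $R_v$ to $v=1$.
In that case we call the observation $X$ and put $S=XX^\top=H\,{\rm diag}(\ell_1,\ldots,\ell_r)H^\top$, with $H$ orthogonal.
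With $m=m_\pi(\,\cdot\,;1)$ and $\Delta$ the Laplacian, define
$$
g=-\nabla\log m=X-\Thh_\pi,\qquad h=\frac{\Delta m}{m}=\Er^{\Th|X}\Vert X-\Th\Vert^2-qr .
$$
Stein's (1981) identity gives
\begin{equation}\label{eqn:sure}
R_1(\Th)=qr+\Er^{X|\Th}\big[2h-\Vert g\Vert^2\big].
\end{equation}
Since $\Vert g\Vert^2\leq qr+h$, and the posterior covariance matrix has trace at most $qr+h$, this is valid whenever $h$ has an integrable upper bound.

\medskip
We also use Stein's (1973) divergence formula.
If $\Psi(X)=H\,{\rm diag}(\psi_i/\ell_i)H^\top X$, where the $\psi_i$ are functions of $\ell_1,\ldots,\ell_r$, then
\begin{equation}\label{eqn:div}
{\rm div}\,\Psi=\sum_i\Big(\frac{c\psi_i}{\ell_i}+2\frac{\partial\psi_i}{\partial\ell_i}\Big)+2\sum_{i<j}\frac{\psi_i-\psi_j}{\ell_i-\ell_j}.
\end{equation}

\subsection{The posterior distribution of the eigenvalues}

Write $\langle A,B\rangle=\tr AB^\top$.
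Let $\Th=\Gamma\Lambda^{1/2}V=\sum_i\sqrt{\la_i}\,\ga_i\xi_i^\top$ be the singular value decomposition, where $\Gamma$ is orthogonal and $VV^\top=I_r$.
If $\pi$ depends only on $\la=(\la_1,\ldots,\la_r)$, then $\Gamma$, $V$ and $\la$ are a priori independent, and $\Gamma$ and $V$ are uniform.
The density of $\la$ is proportional to
\begin{equation}\label{eqn:w}
w(\la)=\pi\prod_i\la_i^{c/2}\prod_{i<j}|\la_i-\la_j|
=\varphi(\la)\prod_{i<j}\Big\{1-\frac{\min(\la_i,\la_j)}{\max(\la_i,\la_j)}\Big\},
\qquad\varphi=\frac{\pi}{\pi_{ST}}.
\end{equation}
Thus the exponents $\al_i^{ST}$ turn the Jacobian into a bounded function.

\medskip
For an $r\times q$ matrix $C$ and uniform $V$, put $F_{r,q}(CC^\top)=\Er\exp\langle C,V\rangle$.
This is the Bessel function $F_{r,q}(A)={}_0F_1(q/2;A/4)$.
It depends only on the eigenvalues $a_1,\ldots,a_r$ of $A$.
It is convex and even in each $\sqrt{a_k}$, hence nondecreasing in each $a_k$.
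The average of $\exp\langle\Th,X\rangle$ over $V$ is $F_{r,q}(S^{1/2}\Sigma S^{1/2})$.
Let $J(\la)$ be the further average over $\Gamma$.
The posterior density of $\la$ is then proportional to $w(\la)e^{-T/2}J(\la)$.

\medskip
Let $\rho_n(t)=\{n/2+(n^2/4+t)^{1/2}\}^{-1}$, so that $G=\eta\rho_n(\eta t)$ is the positive root of $G(n+tG)=\eta$.
The bounds of Amos (1974) for ratios of modified Bessel functions give, for $n\geq2$,
\begin{equation}\label{eqn:amos}
\rho_n(t)\leq 2F_{1,n}'(t)/F_{1,n}(t)\leq 1/n.
\end{equation}

\begin{lem}\label{lem:bessel}
Let $S$ be nonsingular and let $F=F_{r,q}$.
\begin{enumerate}
\item[{\rm (i)}] $2\,\partial\log F/\partial a_k\geq\rho_q(a_k)$ for every $k$.
\item[{\rm (ii)}] For fixed $\Gamma$, $G_i=2\,\partial\log F(S^{1/2}\Sigma S^{1/2})/\partial\la_i$ is positive and satisfies
$G_i(q+\la_iG_i)\geq(\ga_i^\top S^{-1}\ga_i)^{-1}$.
\item[{\rm (iii)}] $2\log J(\la)\geq\int_0^{T\Vert X\Vert^2/r}\rho_q(t)\,\dd t$.
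\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $k=1$ and $C=({\rm diag}(\sqrt{a_i}),0)$.
Write the first column of $V$ as $(t,z^\top)^\top$.
It consists of $r$ coordinates of a uniform unit vector in $\mathbb R^q$, so $z=(1-t^2)^{1/2}z_0$ with $z_0$ independent of $t$.
Given this column, the lower right $(r-1)\times(q-1)$ block $V_{22}$ is invariant under rotations on the right, and $V_{22}V_{22}^\top=I_{r-1}-zz^\top$.
With $D={\rm diag}(\sqrt{a_2},\ldots,\sqrt{a_r})$, it follows that $F=\Er[\cosh(\sqrt{a_1}\,t)K(|t|)]$, where
$$
K(|t|)=\Er^{z_0}F_{r-1,q-1}\big(D\{I_{r-1}-(1-t^2)z_0z_0^\top\}D\big)
$$
is nondecreasing in $|t|$.
Now $\partial\log F/\partial\sqrt{a_1}$ is the mean of the increasing function $|t|\tanh(\sqrt{a_1}\,|t|)$ under the weight $\cosh(\sqrt{a_1}\,t)K(|t|)$.
By the covariance inequality, it is at least the value obtained with $K=1$.
The claim follows from (\ref{eqn:amos}).

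(ii) Put $A=S^{1/2}\Sigma S^{1/2}$, $\eta=(\ga_i^\top S^{-1}\ga_i)^{-1}$ and $e=\sqrt\eta\,S^{-1/2}\ga_i$.
Then $e$ is a unit vector and $e^\top Ae=\eta\la_i$.
Part (i) gives $G_i\geq\ga_i^\top S^{1/2}\rho_q(A)S^{1/2}\ga_i$.
The Cauchy-Schwarz inequality and the concavity of $1/\rho_q$ yield
$$
G_i\geq\frac{\eta}{e^\top\rho_q(A)^{-1}e}\geq\eta\rho_q(\eta\la_i).
$$

(iii) By (i) and since $\rho_q$ decreases, $2\log F(A)\geq\sum_k\int_0^{a_k}\rho_q\geq\int_0^{\tr A}\rho_q$.
The function $s\mapsto\exp(\frac12\int_0^s\rho_q)$ is convex because $\rho_q'\geq-\rho_q^2/q$.
Apply Jensen's inequality, noting that $\tr\Sigma S$ has mean $T\Vert X\Vert^2/r$ over $\Gamma$.
\end{proof}

\section{Minimaxity without superharmonicity}\label{sec:general}
\subsection{A class of orthogonally invariant priors}

Let $\pi$ be a positive $C^2$ function on $\{\la_1\geq\cdots\geq\la_r>0\}$.
Define its local exponents by
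$$
\al_i=\al_i(\la)=-2\la_i\frac{\partial\log\pi}{\partial\la_i}.
$$
For a constant $B\geq2$, consider the following conditions.
\begin{enumerate}
\item[(A1)] $q-Br\leq\al_r\leq\cdots\leq\al_1\leq q+Br$.
\item[(A2)] $\partial\al_i/\partial\la_i\geq0$ for each $i$.
\item[(A3)] $\displaystyle\al_i\leq\al_i^{ST}+\frac{Br\la_i}{\min(T,qv_x)}$ for each $i$, and $\displaystyle\sum_i\al_i\leq qr-2+\frac{BrT}{qv_x}$.
\end{enumerate}
Conditions (A1) and (A2) are of the type introduced by Baranchik (1970).
By (\ref{eqn:div}), they make the plug-in estimator minimax once $q+Br\leq2c$.
Condition (A3) limits the prior mass near matrices of low rank.

\begin{thm}\label{thm:main}
Let $0<\ep\leq1$ and $q\geq(2100/\ep)^4Br$.
If $\pi$ satisfies {\rm (A1)--(A3)}, then its marginal density is finite and, for all $\Th$ and $0<v\leq v_x$,
\begin{equation}\label{eqn:main}
qrv-R_v(\Th)\geq(1-\ep)c^2v^2\,\Er^{W|\Th}\big[\tr(WW^\top)^{-1}\big].
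\end{equation}
Consequently,
$$
R_{KL}(\Th,\ph_U)-R_{KL}(\Th,\ph_\pi)\geq\frac{(1-\ep)c^2}{2}\int_{v_w}^{v_x}\Er^{W|\Th}\big[\tr(WW^\top)^{-1}\big]\dd v,
$$
and both $\Thh_\pi$ and $\ph_\pi$ are minimax.
\end{thm}

Without the factor $1-\ep$, the right side of (\ref{eqn:main}) is exactly the risk reduction of the Efron-Morris estimator.
The Bayes rule therefore keeps at least the fraction $1-\ep$ of that reduction at every $\Th$.

\begin{exm}\label{exm:MS2}
Let $\pi=T^{-\be/2}\prod_i\la_i^{-a_i/2}$, where $a_1\geq\cdots\geq a_r$, $c\leq a_i\leq\al_i^{ST}$ and $0\leq\be\leq2(r-1)$.
Then $\al_i=a_i+\be\la_i/T$.
Since $\sum_i\al_i^{ST}=r(q-2)$, conditions (A1)--(A3) hold with $B=3$ for every $v_x$.
This class contains $\pi_{ST}$ and $\pi_{MS2}$.
\end{exm}

\begin{exm}
The prior $\pi_{MS2}(\Th)\{1+T/(qv_x)\}^{-2}$ satisfies (A1)--(A3) with $B=4$.
By (\ref{eqn:w}), it is proper.
\end{exm}

\begin{remark}
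Minimaxity of the plug-in estimator is not sufficient, whatever the dimensions.
For $\pi=T^{-\be/2}\pi_{ST}$, the plug-in estimator is minimax when $0\leq\be\leq4(r-1)$, as follows from (\ref{eqn:div}); see also Tsukuma (2008).
The prior density of $T$ is proportional to $T^{r-\be/2-1}$.
Hence $\Thh_\pi\to0$ pointwise as $\be\uparrow2r$.
Fatou's lemma and Lemma \ref{lem:KL} give $\liminf R_{KL}(\Th,\ph_\pi)\geq\Vert\Th\Vert^2/(2v_y)$, so $\ph_\pi$ is not minimax for $\be$ close to $2r$.
These priors violate only the second inequality in (A3).
\end{remark}

For the rest of this section, put
$$
\de=\ep/2100,\qquad T_0=\de^3q,\qquad n=q-r+1,
$$
so that $\de\leq1/100$ and $Br\leq\de^4q$.
When $v\leq v_x$, the prior $\pi(\sqrt v\,\Th)$ satisfies (A1)--(A3) with $v_x=1$.
We may therefore take $v=v_x=1$.

\medskip
Let $\varrho(T)\propto T^{qr/2-1}\pi$ be the prior density of $T$ for fixed $\la/T$.
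Condition (A3) says that
\begin{equation}\label{eqn:A3}
\frac{\partial\log\varphi}{\partial\la_i}\geq-\frac{Br}{2\min(T,q)},\qquad
\frac{\dd\log\varrho}{\dd T}\geq-\frac{Br}{2q}.
\end{equation}
Thus $\varphi$ is bounded on $\{T=1\}$, and $\varrho(T)/\varrho(1)$ is uniformly bounded for $T\leq1$.
By (A1), this ratio grows at most polynomially for $T\geq1$.
It follows from (\ref{eqn:w}) that $\pi$ and $\pi/\sqrt{\la_r}$ are integrable against every normal density times a polynomial.
In particular, $m$ is finite.
Also, $\pi$ is locally Lipschitz outside the set $\{\la_r=0\}$, which has codimension at least two, and $\Vert\nabla\pi\Vert$ is at most a constant times $\pi/\sqrt{\la_r}$.
So $\pi$ is weakly differentiable.

\subsection{A lower bound for the amount of shrinkage}

\begin{lem}\label{lem:g}
For every $\Th$, $\Er^{X|\Th}\Vert g\Vert^2\geq(1-\de)c^2\,\Er^{X|\Th}\tr S^{-1}$.
\end{lem}

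\begin{proof}
By invariance, $g=H\,{\rm diag}(\phi_i/\ell_i)H^\top X$, where $\phi_i=-2\ell_i\,\partial\log m/\partial\ell_i$.
To bound $\phi_i$, take $X=({\rm diag}(\sqrt{\ell_i}),0)$.
Let $x_i$ and $\theta_i$ be the $i$-th rows of $X$ and $\Th$.
In the integral defining $m$, substitute $e^t\theta_i$ for $\theta_i$ and differentiate at $t=0$.
This gives
$$
\Er^{\Th|X}\langle\theta_i-x_i,\theta_i\rangle=q-\Er^{\Th|X}\sum_j\al_j\Gamma_{ij}^2\leq Br.
$$
The posterior covariance matrix is $I+\nabla^2\log m$.
Hence each of the last $q-r$ entries of $\theta_i$ has posterior variance $1-\phi_i/\ell_i$.
The $i$-th entry has posterior mean $(\ell_i-\phi_i)/\sqrt{\ell_i}$.
Discarding the remaining variances, we obtain
$$
(\ell_i-\phi_i)(c+1-\phi_i)\leq Br\ell_i .
$$
If $d=c-\phi_i>0$, it follows that $d(d+\ell_i-c)\leq Br\ell_i$.
Considering $\ell_i\leq c$ and $\ell_i>c$ separately, and using $Br\leq c$, we find
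\begin{equation}\label{eqn:phi}
c-\phi_i\leq(c-\ell_i)_++\sqrt{Brc}.
\end{equation}

Next, let $\Psi$ be as in (\ref{eqn:div}) with $\psi_i=(c-\ell_i)_+$.
The average of $\exp\langle\Th,X\rangle$ over the singular vectors of $X$ is convex and even in each singular value, so its partial derivatives are nonnegative.
Conditioning on the singular values therefore shows that $\Er^{X|\Th}\langle\Th,\Psi\rangle\geq0$.
By Stein's identity, $\Er^{X|\Th}{\rm div}\,\Psi\leq\Er^{X|\Th}\sum_i\psi_i$.
Formula (\ref{eqn:div}) turns this into
$$
\Er^{X|\Th}\sum_i\frac{(c-\ell_i)_+^2}{\ell_i}\leq2r\,\Er^{X|\Th}\#\{i:\ell_i<c\}\leq2rc\,\Er^{X|\Th}\tr S^{-1}.
$$
By the Cauchy-Schwarz inequality, $\Er^{X|\Th}\sum_i(c-\ell_i)_+/\ell_i\leq\sqrt{2rc}\;\Er^{X|\Th}\tr S^{-1}$.
Finally,
$$
\Vert g\Vert^2=\sum_i\frac{\phi_i^2}{\ell_i}\geq\sum_i\frac{c^2-2c(c-\phi_i)}{\ell_i}.
$$
With (\ref{eqn:phi}), this proves the claim with the factor $1-4\sqrt{Br/c}$, which is at least $1-\de$.
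\end{proof}

\subsection{An upper bound for the Laplacian of the marginal density}

The following lemma takes the place of superharmonicity, which would give $h\leq0$.

\begin{lem}\label{lem:h}
For every $X$ of full rank, $h\leq1016\,\de q^2\,\tr S^{-1}$.
\end{lem}

Bounding $\Delta\pi/\pi$ is not enough, because it has positive terms that blow up at small eigenvalues.
We show instead that the posterior does not keep an eigenvalue small when the likelihood favors increasing it.

\medskip
In this subsection, $\Pb$ and $\Er$ refer to the posterior given $X$.
When conditioning on all eigenvalues but one, we list the triples $(\la_i,\ga_i,\xi_i)$ in random order and extend $\pi$, $\varphi$ and $w$ symmetrically.
The remaining eigenvalue then ranges over all of $(0,\infty)$.
Sums over $i$ are not affected.

\begin{lem}\label{lem:escape}
Fix $\la_j$ for $j\neq i$, and let $\la_i$ have density proportional to $w(\la)L(\la_i)$.
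Suppose that $2L'/L\geq\kappa\geq4\de$ on $(0,3a]$.
Under this distribution,
$$
\Pr(\la_i\leq a,\ T>T_0)\leq e^{3r-\kappa a/4}\,\Pr(2a\leq\la_i\leq3a,\ T>T_0).
$$
\end{lem}

\begin{proof}
Where $T>T_0$ and $\la_i\leq3a$, (\ref{eqn:A3}) gives $\partial\log(\varphi L)/\partial\la_i\geq(\kappa-\de)/2\geq\kappa/4$.
So any value of $\varphi L$ on the first event is at most $e^{-\kappa a/4}$ times any of its values on $[2a,3a]$.

The other factors of $w$ that involve $\la_i$ have a product $Q(\la_i)\leq1$.
For every $\mu>0$,
$$
-\frac1a\int_{2a}^{3a}\log\frac{|t-\mu|}{\max(t,\mu)}\,\dd t
\leq\int_{-1/2}^{1/2}\log\Big(1+\frac3{|s|}\Big)\dd s\leq3,
$$
because $\max(t,\mu)\leq3a+|t-\mu|$.
By Jensen's inequality, the average of $Q$ over $[2a,3a]$ is at least $e^{-3r}$.
The two intervals have equal length, and the result follows.
\end{proof}

\begin{lem}\label{lem:count}
$\displaystyle\Er\Big[\sum_i\frac{1}{\la_i+q};\ T>T_0\Big]\leq25\,\tr S^{-1}$.
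\end{lem}

\begin{proof}
Condition on $\Gamma$ and on $\la_j$ for $j\neq i$.
Put $\eta=(\ga_i^\top S^{-1}\ga_i)^{-1}$.
We show that the conditional expectation of the $i$-th term is at most $25/\eta$.
This is clear if $\eta<4q$.

If $\eta\geq4q$, Lemma \ref{lem:bessel}(ii) gives $G_i\geq2$ for $\la_i\leq\eta/8$.
Apply Lemma \ref{lem:escape} with $L=e^{-\la_i/2}F_{r,q}(S^{1/2}\Sigma S^{1/2})$, $\kappa=1$ and $a=\eta/24$.
The conditional probability of $\{\la_i\leq\eta/24,\ T>T_0\}$ is at most $e^{3r-\eta/96}\leq q/\eta$.
This event contributes at most $1/\eta$, and the rest contributes at most $24/\eta$.

Now sum over $i$, using $\sum_i\ga_i^\top S^{-1}\ga_i=\tr S^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:h}]
We use two elementary facts.
For $y\geq1+10\de$ and $G>0$,
\begin{gather}
G(1+4\de G)\geq y\quad\Longrightarrow\quad G\geq1+4\de\sqrt y,\label{eqn:el1}\\
e^{3r-\de^2q\sqrt y}\leq e^{-\de^2q\sqrt y/2}\leq\de/y^2.\label{eqn:el2}
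\end{gather}
Indeed, $G<1+4\de\sqrt y$ would give $G(1+4\de G)<1+8.4\,\de y<y$.
For (\ref{eqn:el2}), use $\de^2q\geq2r/\de^2$ and $e^{-z}\leq24/z^4$.

\medskip
Since $\pi$ is weakly differentiable, one integration by parts gives
$$
h=\Er\langle-\nabla\log\pi(\Th),X-\Th\rangle=\Er\sum_i\al_i(Z_i-1),\qquad Z_i=\frac{\ga_i^\top X\xi_i}{\sqrt{\la_i}}.
$$
Let $f$ be smooth and nondecreasing, with $f=0$ on $[0,\de q/2]$ and $f=1$ on $[\de q,\infty)$.
As $T_0<\de q/2$, we have $h=h_1+h_2+h_3$, where
\begin{align*}
h_1&=\Er\sum_i\al_if(\la_i)(Z_i-1),\\
h_2&=\Er\Big[\sum_i\al_i\{1-f(\la_i)\}(Z_i-1);\ T>T_0\Big],\\
h_3&=\Er\Big[\sum_i\al_i(Z_i-1);\ T\leq T_0\Big].
\end{align*}

\medskip
{\it The term $h_1$.}
Use ordered eigenvalues and put $\omega_i=\al_if(\la_i)$.
We have
$$
\Er[Z_i-1\mid\la]=2\frac{\partial\log(e^{-T/2}J)}{\partial\la_i}.
$$
Integrate by parts in $\la_i$.
There are no boundary terms, since $w$ vanishes at ties and $f$ vanishes near zero.
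Thus
$$
h_1=\Er\Big[\sum_i\frac{\omega_i(\al_i-c)}{\la_i}-2\sum_i\frac{\partial\omega_i}{\partial\la_i}-2\sum_{i<j}\frac{\omega_i-\omega_j}{\la_i-\la_j}\Big].
$$
The last two sums are nonnegative by (A1) and (A2).
Moreover, $\omega_i(\al_i-c)\leq4Bqr$.
If $\omega_i\neq0$, then $T>T_0$ and $1/\la_i\leq3/\{\de(\la_i+q)\}$.
Lemma \ref{lem:count} now gives
\begin{equation}\label{eqn:h1}
h_1\leq\frac{300Bqr}{\de}\,\tr S^{-1}\leq\de q^2\,\tr S^{-1}.
\end{equation}

\medskip
{\it The term $h_2$.}
Condition on $\Gamma$ and on $(\la_j,\xi_j)$ for $j\neq i$, and write $\Pb_i$ for the conditional probability.
A priori, $\xi_i$ is then uniform on the unit sphere of an $n$-dimensional subspace.
Let $\zeta_i$ be the squared length of the projection of $X^\top\ga_i$ on that subspace, and put $y=\zeta_i/n$.
The conditional likelihood of $\la_i$ is $L=e^{-\la_i/2}F_{1,n}(\zeta_i\la_i)$.
Given $\la_i$ as well, $Z_i$ has mean $G=1+2L'/L$.
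By (\ref{eqn:amos}),
\begin{equation}\label{eqn:G}
G\leq y,\qquad G(1+\la_iG/n)\geq y.
\end{equation}
The conditional expectation of the $i$-th term of $h_2$ is therefore at most
$$
2q(y-1)_+\,\Pb_i(\la_i\leq\de q,\ T>T_0).
$$
We claim that this is at most $20\de q\,\Pb_i(\la_i\leq q,\ T>T_0)$.
The claim is immediate if $y\leq1+10\de$.
Otherwise, (\ref{eqn:G}) and (\ref{eqn:el1}) give $G-1\geq4\de\sqrt y$ for $\la_i\leq3\de q$.
The claim then follows from (\ref{eqn:el2}) and Lemma \ref{lem:escape} with $a=\de q$ and $\kappa=4\de\sqrt y$.
Since $1\leq2q/(\la_i+q)$ when $\la_i\leq q$, Lemma \ref{lem:count} gives
\begin{equation}\label{eqn:h2}
h_2\leq1000\,\de q^2\,\tr S^{-1}.
\end{equation}

\medskip
{\it The term $h_3$.}
Now put $y=\Vert X\Vert^2/(qr)$.
We have $\sum_i\zeta_i\leq\sum_i\ga_i^\top S\ga_i=\Vert X\Vert^2$.
Together with (A1) and the bound $G\leq\zeta_i/n$, this gives
$$
h_3\leq qr\{(1+\de)y-1+\de\}\,\Pb(T\leq T_0).
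$$
If $y\leq1+10\de$, the right side is at most $15\de qr/y$.

Suppose that $y>1+10\de$.
Condition on $\la/T$, regard $J$ as a function of $T$, and put $a=\de q$.
The function $\log J$ is convex and nondecreasing in $\sqrt T$ and vanishes at zero.
Since $T_0=\de^2a$, we get $\log J(T_0)\leq\de\log J(a)$.
Lemma \ref{lem:bessel}(iii) and (\ref{eqn:el1}) give
$$
2\log J(a)\geq\int_0^aqy\,\rho_q(qyt)\,\dd t\geq a(1+4\de\sqrt y).
$$
Compare the posterior density $\varrho(T)e^{-T/2}J(T)$ at $t\leq T_0$ with its value at $t+a$.
By (\ref{eqn:A3}), the ratio is at most
$$
\exp\Big\{\frac{(1+\de)a}{2}-(1-\de)\log J(a)\Big\}\leq e^{-\de^2q\sqrt y/2}\leq\frac{\de}{y^2}.
$$
Hence $\Pb(T\leq T_0)\leq\de/y^2$, and again $h_3\leq15\de qr/y$.

As $\tr S\cdot\tr S^{-1}\geq r^2$, in both cases $h_3\leq15\,\de q^2\,\tr S^{-1}$.
Adding (\ref{eqn:h1}) and (\ref{eqn:h2}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
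Since $c>0$, $\tr S^{-1}$ is integrable.
By Lemma \ref{lem:h}, (\ref{eqn:sure}) applies and $2h\leq2033\,\de c^2\,\tr S^{-1}$.
Lemma \ref{lem:g} then gives
$$
qr-R_1(\Th)\geq(1-2034\,\de)c^2\,\Er^{X|\Th}\tr S^{-1}.
$$
Rescaling yields (\ref{eqn:main}), and Lemma \ref{lem:KL} yields the bound on the KL risk.
\end{proof}

\section{Minimaxity for matrices with two rows}\label{sec:two}

When $r=2$, no lower bound on $q/r$ is needed.
Put $k=2q-2$, so that $\pi_{MS2}=\pi_{EM}/(\la_1T)$ is homogeneous of degree $-k$.

\begin{thm}\label{thm:two}
Let $r=2$, $q\geq3$ and $\pi=\pi_{MS2}$.
Then $R_v(\Th)<2qv$ for all $\Th$ and $v$.
Consequently, $\ph_\pi$ dominates $\ph_U$ and is minimax for all $v_x$ and $v_y$.
\end{thm}

By homogeneity, we may take $v=1$.
Put $\ell=\Vert X\Vert^2>0$.
Let $J_j(\Th)\geq0$ be the average of $\langle\Th,X\rangle^{2j}/(2j)!$ over $\Gamma$ and $V$, so that $J=\sum_jJ_j$.
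Let $\mathbb S$ be the unit sphere in $\mathbb R^{2\times q}$.
In polar coordinates,
\begin{equation}\label{eqn:series}
m(X)\propto e^{-\ell/2}\sum_{j\geq0}M_j,\qquad M_j=2^jj!\int_{\mathbb S}\pi J_j,
\end{equation}
where $M_j$ is homogeneous of degree $2j$ in $X$.
Let $K$ be any number such that
\begin{equation}\label{eqn:K}
K\geq\sup_{0<z\leq1}\Big(4k-kz-\frac8z\Big)=
\begin{cases}3k-8,&k\leq8,\\ 4k-4\sqrt{2k},&k\geq8.\end{cases}
\end{equation}
Define $e_0=0$ and $e_j=\min\{2j-2,\ K/(2j)\}$ for $j\geq1$.

\begin{lem}\label{lem:rec}
$\ell M_{j-1}\leq(2j+k+e_j)M_j$ for all $j\geq1$.
\end{lem}

\begin{proof}
Where $\la_1>\la_2>0$, formula (\ref{eqn:div}) gives
$$
T\frac{\Delta\pi}{\pi}=T\Big(\frac k{\la_1}-\frac4{\la_1-\la_2}\Big)+2k-4=4k-kz-\frac8z,\qquad z=1-\frac{\la_2}{\la_1}.
$$
Away from the origin, the singular part of $\Delta\pi$ is nonpositive.
Near $\la_2=0$, this holds because $\pi_{EM}$ is superharmonic (Matsuda and Komaki, 2015) and $1/(\la_1T)$ is smooth and positive.
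Near $\la_1=\la_2$, it holds because $1/\la_1=\min_{\Vert u\Vert=1}(u^\top\Sigma u)^{-1}$ is semiconcave and $\pi_{EM}/T$ is smooth and positive.

Since $\Vert\Th\Vert^{-k}$ is harmonic, the spherical Laplacian satisfies $\Delta_{\mathbb S}\pi\leq K\pi$ in the sense of distributions.
On $\mathbb S$, we also have
$$
\ell J_{j-1}=\Delta J_j=\Delta_{\mathbb S}J_j+2j(2j+k)J_j.
$$
Integrating against $\pi$ gives $\ell M_{j-1}\leq\{2j+k+K/(2j)\}M_j$.

For the other bound, use the expansion of Muirhead (1975):
$$
F_{2,q}(A)=\sum_{j\geq0}f_j(A),\qquad
f_j(A)=\frac{1}{4^j(q/2)_j}\sum_{2s+t=j}\frac{|A|^s(\tr A)^t}{((q-1)/2)_s\,s!\,t!},
$$
where $(\cdot)_j$ is the rising factorial.
Termwise comparison shows that
$$
f_j(A)\geq\frac{(\tr A)f_{j-1}(A)}{4j(q/2+j-1)}.
$$
For $A=S^{1/2}\Sigma S^{1/2}$, $J_j$ is the average of $f_j(A)$ over $\Gamma$.
As $\Gamma$ varies, $|A|$ stays fixed, $\tr A$ has mean $T\ell/2$, and $f_{j-1}(A)$ is a nondecreasing function of $\tr A$.
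By the covariance inequality,
$$
J_j\geq\frac{T\ell\,J_{j-1}}{8j(q/2+j-1)}.
$$
Hence $\ell M_{j-1}\leq(4j+k-2)M_j$, which completes the proof.
\end{proof}

\begin{lem}\label{lem:b}
For each even $k\geq4$, there is a $K$ satisfying $(\ref{eqn:K})$ for which
$$
b_j:=e_j(2j+2+k+e_{j+1})-ke_{j+1}\leq k^2/2\qquad\text{for all }j\geq0.
$$
\end{lem}

\begin{proof}
Since $e_0=e_1=0$, only $j\geq2$ matters.
We have $2je_j\leq K$.
Also $e_i(e_i+2)\leq K$ for every $i$, so $e_j(2+e_{j+1})\leq K$.
Finally, $e_j-e_{j+1}\leq e_j/(j+1)\leq2$.
Therefore $b_j\leq2K+2k$.
For $k\geq14$ and $K=4k-4\sqrt{2k}$, this is at most $k^2/2$, because $k+16\sqrt{2/k}\geq20$.

For the five remaining values of $k$, let $j_0$ be the least $j$ with $2j(2j-2)\geq K$.
For $j\geq j_0$,
$$
b_j=K+\frac Kj+\frac{K(K+2k)}{4j(j+1)},
$$
which decreases in $j$.
It is enough to evaluate $b_2,\ldots,b_{j_0}$:
$$
\begin{array}{ccclc}
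\hline
k&K&j_0&b_2,\ldots,b_{j_0}&k^2/2\\
\hline
4&4&2&8&8\\
6&10&3&52/3,\ \ 215/12&18\\
8&16&3&12,\ \ 32&32\\
10&22.2&3&2.4,\ \ 49.1175&50\\
12&30&4&-4,\ \ 50,\ \ 57.75&72\\
\hline
\end{array}
$$
No entry exceeds $k^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Homogeneity gives $m_\pi(X;v)=v^{-k/2}m(X/\sqrt v)$.
The heat equation then gives $\Delta m=-km-\langle X,\nabla m\rangle$.
Put $P_j=M_j/\sum_iM_i$.
By (\ref{eqn:series}),
\begin{equation}\label{eqn:hom}
\langle X,g\rangle=k+h,\qquad h=\ell-k-\sum_j2jP_j .
\end{equation}
Let $\bar e=\sum_je_jP_j$.
Summing the inequalities of Lemma \ref{lem:rec} gives $h\leq\bar e$.
In particular, $h$ is bounded above, so (\ref{eqn:sure}) applies.
If the $j$-th inequality is multiplied by $e_{j-1}$ before summing, Lemma \ref{lem:b} gives
$$
(\ell-k)\bar e\leq\sum_{j\geq1}b_{j-1}P_j\leq k^2/2 .
$$
If $h\leq0$, then $2h-\Vert g\Vert^2<0$, since $h$ and $g$ cannot both vanish by (\ref{eqn:hom}).
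If $h>0$, then $\ell>k$ and $2h(\ell-k)\leq k^2$.
By (\ref{eqn:hom}) and the Cauchy-Schwarz inequality,
$$
\ell(2h-\Vert g\Vert^2)\leq2h\ell-(k+h)^2=2h(\ell-k)-k^2-h^2<0.
$$
The theorem follows from (\ref{eqn:sure}) and Lemma \ref{lem:KL}.
\end{proof}

\section{Admissible and minimax predictive densities}\label{sec:adm}

The prior $\pi_{MS2}$ is homogeneous of degree $2-qr$, like Stein's harmonic prior, and by (\ref{eqn:w}) it is locally integrable.
These two properties suffice for admissibility.
The proof uses Blyth's method with the logarithmic cutoff of Brown and Hwang (1982).
A symmetrization in the spirit of Eaton (1992) removes the need for smoothness of the prior.

\begin{thm}\label{thm:adm}
Let $\pi>0$ be locally integrable and homogeneous of degree $2-qr$.
Then $\ph_\pi$ is admissible under KL loss, and $\Thh_\pi$ is admissible under quadratic loss.
\end{thm}

\begin{proof}
The function $|\log m_\pi|$ grows at most quadratically.
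Hence $\Thh_\pi$, which is the gradient of a convex function of quadratic growth, grows at most linearly.
Both risks are therefore finite.

For $N\geq4$, let
$$
u(\Th)=\Big\{1-\frac{\log(1+\Vert\Th\Vert)}{\log N}\Big\}_+,\qquad\pi_N=u^2\pi.
$$
Each $\pi_N$ has finite mass, and $\pi_N\geq\pi/4$ on the unit ball.
Let $D_N(v)$ be the difference between the $\pi_N$-integrated quadratic risks of $\Thh_\pi$ and $\Thh_{\pi_N}$.
By Corollary 1 of Brown et al.\ (2008), the corresponding difference of KL risks is $\frac12\int_{v_w}^{v_x}v^{-2}D_N(v)\,\dd v$.
Blyth's method (their Lemma 1 for KL loss) gives admissibility when the difference tends to zero.
So it suffices to show that $D_N(v)\to0$ uniformly for bounded $v$.

Let $\Th$ and $\Th'$ be independent draws from the $\pi$-posterior given $W$.
Write $u=u(\Th)$ and $u'=u(\Th')$.
Then
$$
\Thh_{\pi_N}-\Thh_\pi=\frac{\Er[(u+u')(u-u')(\Th-\Th')\mid W]}{2\,\Er[u^2\mid W]},\qquad m_{\pi_N}=m_\pi\,\Er[u^2\mid W].
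$$
By the Cauchy-Schwarz inequality,
$$
D_N(v)=\int\Vert\Thh_{\pi_N}-\Thh_\pi\Vert^2m_{\pi_N}\,\dd W\leq\int\Er\big[(u-u')^2\Vert\Th-\Th'\Vert^2\mid W\big]m_\pi\,\dd W .
$$
Put $\chi(\Th)=(1+\Vert\Th\Vert)^{-2}(1+\Vert\Th\Vert/N)^{-2}$ and $U=1+\Vert\Th-W\Vert$.
We have
$$
(u-u')^2\leq\frac{4\{\chi(\Th)+\chi(\Th')\}\Vert\Th-\Th'\Vert^2}{(\log N)^2},\qquad U^{-4}\leq\frac{\chi(\Th)}{\chi(W)}\leq U^4 .
$$
It follows that
\begin{align*}
D_N(v)&\leq\frac{128}{(\log N)^2}\int\chi(W)\,\Er[U^8\mid W]\,m_\pi\,\dd W\\
&\leq\frac{128}{(\log N)^2}\int\chi(\Th)\,\Er^{W|\Th}[U^{12}]\,\pi(\Th)\,\dd\Th .
\end{align*}
The moment $\Er^{W|\Th}[U^{12}]$ does not depend on $\Th$ and is bounded for bounded $v$.
By homogeneity, $\int\chi\pi$ is a constant multiple of
$$
\int_0^\infty t(1+t)^{-2}(1+t/N)^{-2}\,\dd t=O(\log N).
$$
Thus $D_N(v)=O(1/\log N)$.
\end{proof}

Theorems \ref{thm:main}, \ref{thm:two} and \ref{thm:adm}, with Example \ref{exm:MS2}, give the following conclusion.

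\begin{cor}\label{cor:final}
There is an absolute constant $C$ with the following property.
If $r=2$ and $q\geq3$, or if $q\geq Cr$, then the Bayesian predictive density based on $\pi_{MS2}$ is admissible and minimax for all $v_x$ and $v_y$.
In the same cases, the posterior mean is admissible and minimax under quadratic loss.
\end{cor}

\begin{remark}
The proof gives $C=3\cdot2100^4$, and no attempt has been made to optimize it.
For each $r\geq3$, finitely many values of $q$ remain undecided.
Theorem \ref{thm:two} suggests that Corollary \ref{cor:final} holds for all $q>r$, but we have not proved this.
\end{remark}

\end{document}
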